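# At Polylogarithmic Width and Precision, Global Convolution Takes Exactly Two Attention Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convolution layers such as Hyena N-D are used both in place of attention and alongside it, which raises the question of what they can express that attention cannot. For a filter covering $L$ tokens, published simulations by attention need width polynomial in $L$ or depth growing with $L$. We determine the depth that is needed. Two softmax attention layers, with $O(\log L)$ heads of dimension $O(\log L)$ and suitable absolute positional encodings, compute every global convolution on a grid of fixed dimension. The computation is exact, tolerates rounding to $O(\log L)$ bits, and uses only linear maps and element-wise products between the layers. One layer is not enough: for almost every binary filter, a layer that tolerates rounding to $p\ge\log_2L$ bits needs width $\Omega(\sqrt L/p)$, whatever its feed-forward block.

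For 1-D causal filters, two causally masked layers suffice. Every Hyena or hybrid network becomes an attention network with twice as many token-mixing steps and a polylogarithmic increase in width. We also show that the filters analyzed by Zimerman and Wolf, which are sign networks applied to the raw offset, need only one layer. Its width is polynomial in the width of the filter network and polylogarithmic in $L$.

## 1 Introduction

Attention and global convolution both let every token of an image, a video or a text depend on all the others in a single step. Zimerman and Wolf (2023a) introduced Hyena N-D, a gated global convolution for multi-dimensional data, and measured the expressiveness of its filters by tensor rank. In their experiments, suitable mixtures of this layer with attention beat either layer alone, and they concluded that the two are complementary.

Such an advantage has two possible sources. Convolution may compute functions that a transformer of comparable size cannot, or it may only make them easier to learn. For small filters the first possibility is excluded, since one head per tap reproduces the filter (Cordonnier et al. 2020). A global filter has as many taps as there are tokens, so this construction becomes too large. Routing the data through a fast Fourier transform saves width, but needs a growing number of layers.

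We look for a simulation that has (i) depth independent of the number of tokens $L$, (ii) width polylogarithmic in $L$ per channel, (iii) no approximation error, and (iv) numbers of $O(\log L)$ bits.

Our starting point is the product filter, which has rank one and is the weakest filter by the rank criterion. When a position is written as a list of binary digits, every Fourier character is a product filter in those digits. A softmax head can apply a different product filter at each query, provided that the filters are positive. We show that a logarithmic number of heads removes the positivity restriction exactly.

The main result is that two layers achieve (i)–(iv) for every filter, while for almost every binary filter one layer cannot achieve even (ii) and (iv). The upper bound uses freely chosen absolute positional encodings and gated feed-forward blocks. The lower bound allows arbitrary feed-forward blocks, and assumes that the layer tolerates rounding.

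It follows that adding Hyena layers to a transformer, in any order, adds no expressive power beyond a factor of two in depth and a polylogarithmic factor in width. We also obtain a new description of the inductive bias of implicit filters. For sign networks on the raw offset, the width of the filter network controls the width that a *single* attention layer needs.

## 2 Background and Notations

**Global convolution layers.** S4 (Gu et al. 2022) generates a long filter from a linear recurrence. Hyena (Poli et al. 2023) generates it by a feed-forward network (FFN) applied to an encoding of the offset, and alternates convolutions with element-wise gates. In several dimensions, S4ND (Nguyen et al. 2022) and Hyena N-D$_{\text{product}}$ take outer products of 1-D filters, while Hyena N-D feeds all coordinates to one FFN. Wessels et al. (2026) let the filter depend on the input.

**Attention versus convolution.** Cordonnier et al. (2020) express a $K\times K$ filter with $K^2$ heads. Li et al. (2021) extend this to patches, and prove lower bounds on the number of heads for one layer and channel-mixing filters. Zimerman and Wolf (2023b) express any long filter with one head of sufficiently large dimension. The simulation of parallel algorithms by Sanford et al. (2024), applied to the fast Fourier transform, gives depth $O(1/\varepsilon)$ at width $L^{O(\varepsilon)}$.

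Fixed routing cannot do much better. If each of $J$ heads copies one prescribed token, then after $D$ layers a token has seen at most $(J+1)^D$ inputs. Our heads are dense.

**Hybrid models.** For recurrent layers, hybrids can be more expressive than either component, under a complexity assumption (Merrill et al. 2026), and the order of the layers can matter (Cooper et al. 2026). Our results limit such effects for convolutional hybrids.

**Classical tools.** We use Riesz products (Riesz 1918), the digit factorization of characters (Cooley and Tukey 1965), the prime factor algorithm (Good 1958), the chirp identity (Bluestein 1970), and partitioned convolution (Gardner 1995). A blank token that absorbs attention appears in Sanford et al. (2023). The submatrix in our lower bound is the one used by Babai et al. (2003) for the generalized addressing function.

**Notation.** The dimension $N$ is fixed, and implied constants may depend on it. Tokens are indexed by $\Omega=\{0,\dots,r-1\}^N$ with $r\ge2$. We put $L=r^N$, $\ell=\lceil\log_2L\rceil$ and $e(t)=\exp(2\pi it)$. A filter is a function $H$ on $\{-r,\dots,r-1\}^N$, and
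$$(H*u)(x)=\sum_{y\in\Omega}H(x-y)\,u(y),\qquad x\in\Omega .$$
This covers causal and multi-directional filters. With $C$ channels, each channel has its own filter.

When the filter is an input, token $y$ holds the $2^N$ taps $H_a(y)=H(y-ra)$ for $a\in\{0,1\}^N$. Complex numbers are stored as pairs of reals. The symbol $\odot$ denotes the entrywise product, and logarithms of matrices are entrywise.

**Transformers.** Each token starts from its input and a positional vector, which may be any function of the position, as in the learned table of ViT (Dosovitskiy et al. 2021). A token-wise map turns these into a state. A head forms queries, keys and values linearly from the states, and returns
$$o(x)=\frac{\sum_y\exp\langle q_x,k_y\rangle\,v_y}{\sum_y\exp\langle q_x,k_y\rangle}.$$
Its *dimension* is that of $q_x$. A layer evaluates several heads, and applies a token-wise map to the state and the head outputs. This map includes the output projection, the residual connection and the FFN. There are no normalization layers. There is also no relative position bias, which would place a filter directly in the logits.

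The *width* $W$ bounds the dimensions of the positional vector, the state and the hidden layers of the token-wise maps. It also bounds the query and value dimensions summed over the heads of a layer.

A transformer is *gated* if each token-wise map is a composition of a bounded number of linear maps and element-wise products. Standard gated FFNs (Shazeer 2020) compute these exactly, because $\alpha\beta=\sigma(\alpha)\beta-\sigma(-\alpha)\beta$ when $\sigma$ is ReLU, GELU or SiLU.

**Precision.** Let $p\ge\log_2L$ be an integer. A transformer computes a target *with precision $p$* if the following hold whenever each entry of each head output is perturbed by at most $2^{-p}$:

- all entries of queries, keys and values have absolute value at most $2^p$;
- every output entry is within $1/4$ of the target.

Upper bounds on precision refer to inputs and filters with entries in $[-1,1]$.

## 3 Method

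**Motivation.** Convolution is a Fourier transform, a token-wise product and an inverse transform. It therefore suffices to compute a Fourier transform in one layer. The difficulty is that the Fourier matrix oscillates and has full rank, whereas the matrix of a narrow head is positive and has a logarithm of low rank.

Any matrix of the latter kind can be applied. If $R>0$ and $\log R(x,y)=\langle q_x,k_y\rangle$, a head that reads $q_x$ and $k_y$ from the positional vectors returns $(Rv)(x)/Z(x)$, where $Z(x)=\sum_yR(x,y)$. Multiplying by the positional number $Z(x)$ gives $(Rv)(x)$. Under a causal mask, the same step applies $R(x,y)\mathbf 1[y\le x]$. Our task is thus to write the Fourier matrix as a short linear combination of such matrices.

**Definition 3.1.** A matrix is *$b$-simple* if it has at most $b$ distinct rows or at most $b$ distinct columns. An *$(m,b)$-product kernel* is an entrywise product of $m\ge1$ complex $b$-simple matrices whose entries have modulus at most 1.

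**Lemma 3.2.** Every $(m,b)$-product kernel $K$ can be written as
$$K=\sum_{j=0}^{2m}c_jR_j,$$
where $R_j$ has entries in $[2^{-m},(3/2)^m]$, $\operatorname{rank}\log R_j\le mb$, $\sum_j|c_j|=4^m$ and $\sum_jc_j=0$. Hence one gated layer with $2m+1$ heads of dimension $mb$ applies $K$ exactly.

*Proof.* Write $K=K_1\odot\dots\odot K_m$, and consider the Riesz product
$$R_\phi(x,y)=\prod_{t=1}^m\Big(1+\tfrac12\operatorname{Re}\big(e(\phi)K_t(x,y)\big)\Big).$$
Each factor lies in $[1/2,3/2]$. Its logarithm is a $b$-simple matrix, so it is an inner product in dimension $b$: one side is a one-hot vector, and the other lists the possible entries. Concatenating these vectors gives queries and keys for $\log R_\phi$, with entries in $[-1,1]$.

As a function of $\phi$, the product is a trigonometric polynomial with frequencies $-m,\dots,m$. Its coefficient at frequency $m$ is $4^{-m}K(x,y)$. These frequencies are distinct modulo $2m+1$. Therefore, with $\phi_j=j/(2m+1)$,
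$$K=\frac{4^m}{2m+1}\sum_{j=0}^{2m}e(-m\phi_j)\,R_{\phi_j}.\qquad\square$$

Product kernels are closed under transposition and conjugation. They are also closed under entrywise products, which add the values of $m$. We need two families.

**Lemma 3.3.**

(a) For any $\theta:\Omega\to\mathbb R^N$ and $b\ge2$, the *phase kernel* $e(\theta(x)\cdot y)$ is an $(N\lceil\log_br\rceil,b)$-product kernel.

(b) For any functions $f,g$ on $\Omega$, the *equality kernel* $\mathbf 1[f(x)=g(y)]$ is an $(\ell+1,2)$-product kernel.

*Proof.* For (a), write $y_n=\sum_ty_{n,t}b^t$ in base $b$. The kernel is $\prod_{n,t}e(\theta_n(x)b^ty_{n,t})$, and each factor depends on $y$ through one digit. For (b), label the at most $2L$ values of $f$ and $g$ by strings of $\ell+1$ bits, and compare the labels bit by bit. $\square$

In particular, one layer computes the discrete Fourier transform on $\Omega$ exactly. On a $14\times14$ grid of patches, the choice $b=14$ gives five heads of dimension 28.

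**Convolution.** To avoid wrap-around, we use the transform on $\mathbb Z_{2r}^N$. Token $z$ stores the frequencies $z+ra$ for $a\in\{0,1\}^N$. Define
$$E_a(z,y)=e\Big(-\frac{(z+ra)\cdot y}{2r}\Big),\qquad \hat H_a(z)=\sum_dH(d)\,e\Big(-\frac{(z+ra)\cdot d}{2r}\Big).$$
The offsets $d$ form a complete set of residues modulo $2r$, and include every $x-y$. Fourier inversion gives
$$H*u=(2r)^{-N}\sum_aE_a^*\big(\hat H_a\odot E_au\big).\tag{1}$$
Writing each offset uniquely as $d=y-ra'$ with $y\in\Omega$ gives
$$\hat H_a(z)=\sum_{a'}(-1)^{(z+ra)\cdot a'}\,(E_aH_{a'})(z).\tag{2}$$
Each $E_a$ is a phase kernel, so (1) and (2) take two layers.

## 4 Model Extension

**Causal layers.** In a decoder, a Fourier coefficient must be stored after the inputs it summarizes and before the outputs that use it. We split the filter into dyadic ranges of delays. A delay of at least about $2S$ leaves room to store the transform of a block of length $S$ on the tokens that follow it. All ranges are processed in the same two layers.

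**A constant number of heads.** A small Fourier matrix of size $\rho$ factors as a positive matrix, a complex diagonal matrix and another positive matrix, with inner dimension $\rho+5$. Kronecker products of such factorizations enlarge the inner dimension by only a constant factor when the sizes are of order $\log L$. This trades the logarithmic number of heads for two more layers.

**Product filters with gates.** A second step also closes the gap between Hyena N-D and its product variant, if gates may depend on position. Let $h(d)=\prod_ne(d_n^2/4r)$, a filter of rank one, and let $g_a(y)=(-1)^{a\cdot y}e(-|y|^2/4r)$. Bluestein's identity $-2z\cdot y=|z-y|^2-|z|^2-|y|^2$ gives
$$E_a(z,y)=e(-|z|^2/4r)\,h(z-y)\,g_a(y).\tag{3}$$
Substituting in (1),
$$H*u=(2r)^{-N}\sum_a\bar g_a\odot\Big(\bar h*\big(\hat H_a\odot(h*(g_a\odot u))\big)\Big).$$
Thus two gated convolutions with fixed product filters, on $2^N$ complex channels, reproduce a filter of any rank.

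## 5 Model Analysis

### 5.1 Complexity

Each layer of the main construction has $2^N(2m+1)$ heads of dimension $2m$, where $m=N\lceil\log_2r\rceil$. It uses no extra tokens. The attention patterns depend on neither the input nor the filter, and all channels share them. The running time is that of attention, so convolution keeps its advantage in speed.

The precision is logarithmic for the following reason. Perturbations do not affect the attention weights, which depend only on position. The multipliers applied to the heads of one kernel have total modulus at most $4^m\cdot L(3/2)^m=L^{O(1)}$. Hence every value and every output is a polynomial of bounded degree in the inputs and perturbations, with coefficients of total modulus $L^{O(1)}$. Perturbations of size $L^{-c}$, for a large constant $c$, then change the output by less than $1/4$. This argument applies to every construction below for which we claim precision $O(\log L)$.

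### 5.2 Expressiveness and inductive bias

**Assumptions.** Transformers, width and precision are as in Section 2. "Exactly" means equality for all real inputs in exact arithmetic. Upper bounds are proved in Appendix A, and lower bounds in Appendix B.

**Attention depth as a criterion.** Tensor rank compares a filter with a sum of product filters. We compare it with attention instead.

**Theorem 5.1 (two layers suffice).** For every $r$, a gated two-layer transformer maps $(u,H)$ to $H*u$ exactly. It has $O(\log L)$ heads of dimension $O(\log L)$, width $O(C\log L+\log^2L)$ and precision $O(\log L)$. If the filter is fixed, $C=1$ and one CLS token is added, all token-wise maps can be taken to be linear.

**Theorem 5.2 (one layer does not).** For all but a $2^{-\Omega(L)}$ fraction of the filters $H$ with taps in $\{0,1\}$, every one-layer transformer that computes $u\mapsto H*u$ on $\{0,1\}^\Omega$ with precision $p$ has width $\Omega(\sqrt L/p)$. The transformer may depend on $H$, and its token-wise maps may be arbitrary functions. The same holds for causal filters and causal attention when $N=1$.

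**Theorem 5.3 (variants).** Gated transformers compute convolution exactly in each of the following forms.

(a) *Causal.* For $N=1$ and fixed causal filters: two causally masked layers, with width $O(C\log^2L+\log^3L)$ and precision $O(\log L)$.

(b) *Few heads.* For filters given as input: four layers with $O(1)$ heads each, width $O(C+\log^2L)$ and precision $O(\log L)$.

(c) *Constant size, unrestricted precision.* With $O(1)$ heads of dimension $N$ and width $O(C)$: two layers for fixed filters, or four for filters given as input. The weights depend only on $N$ and $C$. Only the positional vectors depend on $r$ and on the fixed filters.

**Corollary 5.4 (hybrids).** Consider a network of width $C$ that alternates token-wise maps with $D$ token-mixing steps. Suppose each step is either an attention layer, or a convolution whose taps are computed from a common encoding of the offset by a network of width $O(C)$. Then a transformer computes the same function exactly, with

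- at most $2D$ layers and width $O(C\log L+\log^2L)$, or
- at most $4D$ layers and width $O(C+\log^2L)$.

Its token-wise maps consist of gated maps and copies of the original token-wise maps and filter networks.

This covers Hyena N-D and its Hyena First, Attention First and Alternate hybrids in a ViT backbone. When $C\ge\log^2L$, depth and width both grow by only a constant factor.

**Inductive bias towards one layer.** Zimerman and Wolf (2023a) analyze implicit filters with sign activations, the identity positional encoding and no window. In this setting, small filter networks avoid the lower bound of Theorem 5.2. The result also allows a segment mask, a mechanism that they note Hyena N-D lacks.

**Theorem 5.5.** Let $H(d)=\mathrm{FFN}(d)$ be a single-channel filter, where the first hidden layer consists of $F\ge1$ sign units. The filter may be set to zero outside the causal orthant.

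(a) For any later layers and any fixed labeling $\chi$ of the tokens, one gated layer of width $O(F^N\log^{N+3}L)$ and precision $O(\log L)$ computes
$$\sum_y\mathbf 1[\chi(x)=\chi(y)]\,H(x-y)\,u(y)$$
exactly.

(b) If $N\ge2$ and $4\le F\le r$, then for some such filter, with binary taps and two hidden layers of at most $F$ units, every one-layer transformer that computes $H*u$ on binary inputs with precision $p$ has width $\Omega(F/p)$.

**Comparison with other constructions.** Table 1 summarizes the costs for a general filter.

| Construction | Layers | Width |
|---|---|---|
| One head per tap (Cordonnier et al. 2020) | 1 | $\Theta(L)$ |
| Fast Fourier transform by routing | $\Theta(\log L)$ | $O(1)$ |
| Fast Fourier transform via Sanford et al. (2024) | $O(1/\varepsilon)$ | $L^{O(\varepsilon)}$ |
| **Theorem 5.1** | **2** | $O(\log^2L)$ |
| Theorem 5.3(a), causal | 2 | $O(\log^3L)$ |
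| Theorem 5.3(b), $O(1)$ heads | 4 | $O(\log^2L)$ |
| Theorem 5.3(c), unrestricted precision | 2 | $O(1)$ |
| **Theorem 5.2, lower bound** | **1** | $\Omega(\sqrt L/p)$ |

*Table 1: The cost of one channel of global convolution with a fixed filter.*

## 6 Limitations

Our theorems concern representation. They do not show that training finds these weights, and the constants are too large to settle comparisons between particular small models. The positional vectors are designed for the task, and we do not treat normalization layers. The heads cancel one another by a factor polynomial in $L$, which may exceed what half precision supports. Theorem 5.3(c) uses exponentially large numbers.

The lower bound requires tolerance to rounding, and we do not know whether its exponent $1/2$ is tight. Nor do we show that width $\log^2L$ is optimal for two layers. Theorem 5.5 does not cover sine activations, although Theorem 5.1 does.

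## 7 Discussion and Future Work

At polylogarithmic width and precision, a general global convolution is more expressive than one attention layer can be, and a second layer removes the difference. The advantage of Hyena N-D over product filters likewise disappears after a second gated step. Beyond the overheads in Corollary 5.4, any benefit of convolutional hybrids must therefore come from speed, optimization or generalization.

Two questions remain. One is the true width of a single layer for a general filter, which lies between about $\sqrt L$ and $L$. The other is whether constant depth, constant width and logarithmic precision can be achieved together.

## Appendix A: Expressiveness

### Proof of Theorem 5.1

By Lemma 3.3(a), each $E_a$ and $E_a^*$ is an $(m,2)$-product kernel with $m=N\lceil\log_2r\rceil$. Using Lemma 3.2, the first layer applies every $E_a$ to $u$ and to all the $H_{a'}$. Token $z$ forms $\hat H_a(z)$ by (2), and multiplies it by $(E_au)(z)$. The second layer applies $E_a^*$ to the $a$-th product. By (1), the sum of the results, scaled by $(2r)^{-N}$, is $H*u$.

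Each layer has $2^N(2m+1)$ heads, each with query dimension $2m$ and value dimension $O(C)$. The positional vector holds $O(m^2)$ query and key entries and $O(m)$ multipliers. This gives the stated width, and Section 5.1 gives the precision.

**Linear token-wise maps.** Let $H$ be fixed, and let $\Lambda=1+\max_{a,z}|\hat H_a(z)|$. The matrix $E_a^*\operatorname{diag}(\hat H_a)/\Lambda$ is an $(m+1,2)$-product kernel, because its extra factor has a single distinct row. Using it in the second layer removes the product with the filter.

It remains to remove the products with the normalizers $Z_j(x)$. Put $Z=2L(3/2)^{m+1}$, so that $Z_j(x)\le Z/2$. Give the CLS token the value $0$. With one extra query coordinate, give it the logit $\log(Z-Z_j(x))$ in row $x$ of head $j$. Every normalizer at a grid token now equals $Z$, so the multipliers $c_jZ$ are constants.

Finally, give the CLS token the query $0$. All heads of one kernel then return the same vector at that token. Since $\sum_jc_j=0$, its value in the second layer is again $0$. $\square$

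### Proof of Theorem 5.3(a)

For $S=1,2,4,\dots$, the intervals $I_S=[2S-2,4S-2)$ partition the nonnegative integers. Let $H^S$ be the restriction of $H$ to $I_S\cap[0,L)$, extended by zero. Only $O(\log L)$ of these filters are nonzero. We compute each $H^S*u$ with its own heads and add the results.

**Blocks.** Fix $S$. For $\beta\ge0$, let
$$B_\beta=[\beta S,(\beta+1)S),\qquad O_\beta=[(\beta+2)S-2,(\beta+5)S-2).$$
Under $H^S$, inputs in $B_\beta$ affect only outputs in $O_\beta$. For $x\in O_\beta$ and $y\in B_\beta$, the difference $x-y$ lies in $[S-1,5S-3]$. This interval contains $I_S$ and has fewer than $4S$ integers. Hence, with $\hat H^S(\xi)=\sum_dH^S(d)e(-\xi d/4S)$,
$$(H^S*u)(x)=\frac1{4S}\sum_{\beta:\,x\in O_\beta}\ \sum_{\xi=0}^{4S-1}e\Big(\frac{\xi x}{4S}\Big)\hat H^S(\xi)\,U_{\beta,\xi},\qquad U_{\beta,\xi}=\sum_{y\in B_\beta}e\Big(-\frac{\xi y}{4S}\Big)u(y).\tag{4}$$

**Storage.** Write each token as $z=(\beta(z)+1)S-1+j(z)$, with $0\le j(z)<S$. If $\beta(z)\ge0$, token $z$ stores $U_{\beta(z),\xi}$ for the four frequencies $\xi=\xi_c(z)=4j(z)+c$, where $0\le c<4$. If $\beta(z)=-1$, it stores zeros.

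The storage tokens of block $\beta$ satisfy
$$\max B_\beta=(\beta+1)S-1\le z\le(\beta+2)S-2=\min O_\beta .$$
So they all exist whenever $O_\beta$ meets $\Omega$, and both transfers below respect the causal mask.

**The two layers.** The first layer applies the four kernels
$$(z,y)\mapsto\mathbf 1\big[\beta(z)=\lfloor y/S\rfloor\big]\,e(-\xi_c(z)y/4S),$$
and multiplies by the positional numbers $\hat H^S(\xi_c(z))/4S$. The second layer applies, for each $c$ and each $\tau\in\{2,3,4\}$, the kernel
$$(x,z)\mapsto\mathbf 1\big[\lfloor(x+2)/S\rfloor=\beta(z)+\tau\big]\,e(\xi_c(z)x/4S).$$
The three indicators sum to $\mathbf 1[x\in O_{\beta(z)}]$, so the total is (4).

Each kernel is an equality kernel times a phase kernel or its transpose. It therefore costs $O(\log L)$ heads of dimension $O(\log L)$. Summing over the scales gives the stated width. $\square$

### Proof of Theorem 5.3(b)

**Lemma A.1.** Let $\rho\ge2$, let $c$ be a unit modulo $\rho$, and let $\mathcal F=(e(-cjk/\rho))_{j,k\in\mathbb Z_\rho}$. Then $\mathcal F=P\Delta Q$, where $\Delta$ is complex diagonal of size $\rho+5$, and $P,Q$ are real with entries at least 1. All entries have modulus $\rho^{O(1)}$.

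*Proof.* The matrix $\mathcal F$ is symmetric and satisfies $\mathcal F\bar{\mathcal F}=\rho I$. Its real and imaginary parts are therefore commuting real symmetric matrices. So $\mathcal F=\sum_j\lambda_jo_jo_j^\top$, with real orthonormal $o_j$ and $|\lambda_j|=\sqrt\rho$.

Put $g_j=o_j+2\cdot\mathbf 1$, whose entries lie in $[1,3]$. Then
$$\mathcal F=\sum_j\lambda_jg_jg_j^\top+w\mathbf 1^\top+\mathbf 1w^\top,\qquad w=-2\sum_j\lambda_j(o_j+\mathbf 1).$$
With $\mu=4\rho^{3/2}+1$, the vectors $g'=\operatorname{Re}w+\mu\mathbf 1$ and $g''=\operatorname{Im}w+\mu\mathbf 1$ have entries in $[1,2\mu]$. The last two terms above are a linear combination of the five matrices $g'\mathbf 1^\top$, $g''\mathbf 1^\top$, $\mathbf 1g'^\top$, $\mathbf 1g''^\top$ and $\mathbf 1\mathbf 1^\top$. $\square$

**Choice of a modulus.** Let $M_0=(2r)^N$ and $\lambda=\log_2M_0\ge2$. By Chebyshev's estimates, there is an absolute constant $\kappa$ such that the primes in $(\lambda,\kappa\lambda]$ have product larger than $M_0$.

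Take these primes $\rho_1,\dots,\rho_m$ in increasing order, for as long as their product stays below $M_0$. Let $\rho_0$ be the least power of two for which $M=\rho_0\rho_1\cdots\rho_m\ge M_0$. Then $2\le\rho_0\le2\kappa\lambda$, $M<2M_0$ and $m\le\lambda$. Consequently,
$$\sum_t\rho_t=O(\log^2L),\qquad\prod_t(\rho_t+5)\le4M(1+5/\lambda)^\lambda=O(L).$$

**Reduction to a cyclic convolution.** The linear map $\nu(d)=\sum_nd_n(2r)^{n-1}$ is injective modulo $M$ on the offsets. Place $u(y)$ at index $\nu(y)$ and $H(d)$ at index $\nu(d)$, with zeros elsewhere. The cyclic convolution of these two arrays on $\mathbb Z_M$ equals $(H*u)(x)$ at index $\nu(x)$.

The $\rho_t$ are pairwise coprime. By the Chinese remainder theorem, the Fourier matrix $\mathcal F_M$ is, after reindexing, a Kronecker product of matrices as in Lemma A.1. Taking Kronecker products of their factorizations gives $\mathcal F_M=P\Delta Q$, with inner dimension $O(L)$ and entries of modulus $L^{O(1)}$. The matrices $P$ and $Q$ are positive. Their logarithms are sums over $t$ of $\rho_t$-simple matrices, and so have rank $O(\log^2L)$.

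**The four layers.** Give each token $\sigma=O(1)$ slots. Distribute the indices of each array among the slots, placing the indices $\nu(y-ra)$ at token $y$. Unused slots have zero queries, keys and values. One layer applies $P$ or $Q$ using $\sigma^2$ heads, one for each pair of slots, and $\Delta$ is a token-wise product.

Two layers thus apply $\mathcal F_M$ to both arrays. We multiply the results token-wise, and use two more layers for $\mathcal F_M^{-1}=M^{-1}P\bar\Delta Q$. Every head has query dimension $O(\log^2L)$ and value dimension $O(C)$, and all multipliers have modulus $L^{O(1)}$. $\square$

### Proof of Theorem 5.3(c)

We expand the filter in real exponentials, as in a diagonal state-space model (Gupta et al. 2022), and store $2^N$ states per token.

The functions $d\mapsto\exp(\xi\cdot d/r)$, for $\xi\in\{0,\dots,2r-1\}^N$, form a basis of the filters. Indeed, their matrix is a Kronecker product of rescaled Vandermonde matrices with distinct nodes. So any fixed real or complex filter equals $\sum_\xi w(\xi)\exp(\xi\cdot d/r)$ for some $w$. Its convolution matrix is
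$$\sum_a(V_a^+)^\top\operatorname{diag}\big(w(z+ra)\big)_{z\in\Omega}\,V_a^-,\qquad V_a^\pm(z,y)=\exp\big(\pm(z+ra)\cdot y/r\big).$$
Each $V_a^\pm$ is positive, and its logarithm has rank at most $N$. Two layers with $2^N$ heads each therefore suffice.

By (3), the matrices $E_a$ and $E_a^*$ are fixed convolutions between positional gates. Equations (1) and (2) then handle a filter given as input in four layers. In both cases, every number that depends on $r$ or on a fixed filter is one of $O(C)$ entries of the positional vector. $\square$

### Proof of Corollary 5.4

Keep the attention layers and the token-wise maps. Store the encodings of the offsets $y-ra$ in the positional vector of token $y$. Before each convolution, token $y$ evaluates $2^N$ copies of the filter network to obtain its taps $H_a(y)$. Then apply Theorem 5.1 or Theorem 5.3(b).

The positional vectors of those constructions do not depend on the filter, so one copy, carried in the state, serves all steps. The short filters of Hyena are included, since their taps are linear functions of $O(1)$ indicator coordinates of the offset. $\square$

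### Proof of Theorem 5.5(a)

**Partition into simplices.** Cut the box $[-r,r]^N$ by the hyperplanes of the first hidden layer and by the coordinate hyperplanes. The filter is constant on each relatively open face of the resulting complex. The barycentric subdivision therefore partitions the box into relatively open simplices, on each of which the filter is constant.

There are $O(F^N)$ simplices. To see this, note that they correspond to chains of faces. A maximal chain is determined by an ordered choice of $N$ hyperplanes, counting those that bound the box, together with a side in each dimension. Each maximal chain has at most $2^{N+1}$ subchains. We discard the simplices that contain no offset, which also leaves at most $2^NL$ of them.

**From simplices to equality kernels.** A relatively open simplex is a face of an $N$-simplex. It is thus defined by $N+1$ conditions, each saying that a barycentric coordinate is zero or that it is positive. At $d=x-y$, such a condition reads $f(x)=g(y)$ or $f(x)>g(y)$.

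In the second case, replace the values of $f$ and $g$ by their ranks among all these values, written with $\ell+1$ bits. Splitting by the highest bit at which the ranks differ gives
$$\mathbf 1[f(x)>g(y)]=\sum_t\mathbf 1\big[(f_{>t}(x),f_t(x),0)=(g_{>t}(y),1,g_t(y))\big].$$
This is a sum of $\ell+1$ equality kernels.

An entrywise product of equality kernels is an equality kernel, and the mask is one as well. The masked convolution matrix is therefore a linear combination of $O(F^N\log^{N+1}L)$ equality kernels, whose coefficients are taps of $H$. By Lemmas 3.2 and 3.3(b), each costs width $O(\log^2L)$, and all can be applied in the same layer. The number of terms is also $L^{O(1)}$, so the precision argument of Section 5.1 applies. $\square$

## Appendix B: Lower Bounds

**Lemma B.1.** Let $X,Y\subset\Omega$ be disjoint sets of size $n$, and let $W\le L$. Call $A\in\{0,1\}^{X\times Y}$ *realizable* if some one-layer transformer of width $W$ outputs $Au$ on $X$, with precision $p$, for all binary $u$ supported on $Y$. At most $2^{c_0nWp}$ matrices are realizable, for an absolute constant $c_0$.

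*Proof.* We give a short description of the attention outputs, and show that it leaves few choices for $A$.

**The description.** Fix $x\in X$ and a head. The query of $x$, and the keys and values outside $Y$, do not depend on $u$. The tokens outside $Y$ therefore act as one background token. Its logit is $\log\sum_{y\notin Y}\exp\langle q_x,k_y\rangle$, and its value is the corresponding weighted average. Since $W\le L\le2^p$, this logit has absolute value at most $2^{3p+1}$.

Record the following:

- the dimensions of the heads;
- for each $y\in Y$, its keys and values for $u(y)=0$ and for $u(y)=1$;
- for each $x\in X$, its queries, background logits and background values.

Round every real number toward zero to a multiple of $\delta=2^{-4p-5}$. There are at most $W$ heads and at most $7nW$ real numbers, so the description has $O(nWp)$ bits.

**Accuracy.** Rounding changes each logit by at most $\eta=2^{2p+1}\delta$. It therefore changes each attention distribution by at most $\exp(2\eta)-1\le4\eta$ in the $\ell_1$ norm. Each entry of a head output changes by at most
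$$4\eta\,2^p+\delta\le9\cdot2^{3p}\delta\le2^{-p-1}.$$

Let $G_x(u)$ be the vector of head outputs computed from the description, rounded to the nearest multiples of $2^{-p}$. It is within $2^{-p}$ of the true head outputs in every entry. The function $G_x$ is determined by the description, and takes at most $2^B$ values, where $B=W(2p+2)$.

**Counting the rows.** By the definition of precision, the final token-wise map at $x$, applied to $G_x(u)$, returns a number within $1/4$ of the integer $\langle A_x,u\rangle$, where $A_x$ is row $x$ of $A$. The state of $x$ does not depend on $u$. Hence $\langle A_x,u\rangle\bmod2$ is a function of $G_x(u)$.

The vectors $\alpha\in\mathbb F_2^Y$ for which $\langle\alpha,u\rangle$ is a function of $G_x(u)$ form a subspace. If its dimension is $j$, the linear forms of a basis jointly take $2^j$ values, so $j\le B$. Each description therefore leaves at most $2^B$ choices per row, and at most $2^{nB}$ choices for $A$. $\square$

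### Proof of Theorem 5.2

Let $s=\lfloor\sqrt{r-1}\rfloor$, and put
$$Y=\{0,\dots,s-1\}^N,\qquad X=\{s,2s,\dots,s^2\}^N .$$
These are disjoint subsets of $\Omega$ of size $n=s^N=\Omega(\sqrt L)$. The $n^2$ differences $x-y$ are distinct. For a uniformly random binary filter, the matrix $A_{xy}=H(x-y)$ is therefore uniformly random.

There are at most $n^2$ pairs $(W,p)$ with $Wp\le n/(2c_0)$, where we may assume $c_0\ge1$. By Lemma B.1, the probability that $A$ is realizable for one of them is at most $n^22^{-n^2/2}=2^{-\Omega(L)}$.

When $N=1$, all the differences are positive, so the argument applies to causal filters. Under a causal mask, every $x\in X$ sees all of $Y$. The mask only changes which tokens make up the background, which always includes $x$. The proof of Lemma B.1 is thus unchanged. $\square$

### Proof of Theorem 5.5(b)

Let $s=\lfloor\sqrt{F/2-1}\rfloor$ and $n=s^2=\Omega(F)$. Take $X$ and $Y$ as in the previous proof in the first two coordinates, with all other coordinates equal to zero. Both sets have size $n$, and the differences $x-y$ run once through $\{1,\dots,n\}^2\times\{0\}^{N-2}$.

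Every binary pattern $T$ on $\{1,\dots,n\}^2$ is produced by an FFN of the stated size. Its first layer consists of the $2n+2\le F$ units $\operatorname{sign}(d_i-j+\tfrac12)$, for $i\in\{1,2\}$ and $1\le j\le n+1$. Halved differences of consecutive units give the indicators $\mathbf 1[d_i=j]$. Its second layer has $n$ units, and unit $j$ is positive exactly when
$$\mathbf 1[d_1=j]+\sum_{j'}T_{jj'}\mathbf 1[d_2=j']>\tfrac32 .$$
At most one of these units is positive. The output is the number of positive units, which is an affine function of their signs and equals $T_{d_1d_2}$ on the square.

These filters thus give all $2^{n^2}$ matrices $A$. By the count in the previous proof, for large $n$ one of them is not realizable with $Wp\le n/(2c_0)$. For bounded $n$ the claim is trivial. $\square$
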